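# On the Complexity of Counting the Values of a Causal Parameter: A Real Toda Theorem for Finite Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter of a linear structural causal model is identified by a covariance matrix if exactly one of its values is compatible with that matrix. Deciding this is a promise problem at the level of $\forall\mathbb R$. We study the problem of counting the compatible values when there are finitely many, and show that one such count captures every level of the real polynomial hierarchy.

For each fixed $k$, we transform a first-order formula with $k$ quantifier blocks and arbitrary real parameters, in polynomial time, into a recursive model with a feasible covariance matrix and a marked edge. The edge has finitely many compatible values, and their number determines, in polynomial time, the number of solutions of the formula. This gives analogues of the theorems of Toda and of Toda and Watanabe, in both the Blum–Shub–Smale model and the Turing model, with a single query and no compactness assumption. The set being counted is a projection of the solution set of a polynomial system. We leave open whether counting the solutions themselves suffices.

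## 1 Introduction

A linear structural causal model (SCM) expresses each observed variable as a linear function of its direct causes plus an error term. Given the graph of the model and the covariance matrix $\Sigma$, one wants to know the coefficient $\lambda_{i,j}$ of an edge $i\to j$. The values of $\lambda_{i,j}$ that are compatible with $\Sigma$ form its *edge fiber*. Dörfler, van der Zander, Bläser and Liśkiewicz [10] proved that deciding whether an edge fiber is a single point is $\forall\mathbb R$-hard and lies in the promise version of $\forall\mathbb R$.

When identification fails, the edge fiber may still be finite [13], and its size measures the remaining ambiguity. Computing this size is clearly $\#\mathsf P$-hard. Other questions about the same models are naturally expressed with alternating real quantifiers, as generic identifiability is in [10]. How does counting compare with alternation?

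For Boolean quantifiers the answer is classical. Toda [21] showed that one counting query decides any problem in the polynomial hierarchy. Toda and Watanabe [22] showed that one query also counts the solutions of any predicate in that hierarchy. Both proofs hash the witnesses as bit strings. Real witnesses range over a continuum, and with real inputs even isolated witnesses can be arbitrarily close to each other, so there are no bit strings to hash. We overcome both difficulties for the edge fiber count.

**Previous Work.** Meer [16] introduced the class $\#\mathsf P_{\mathbb R}$, which counts real witnesses in the Blum–Shub–Smale (BSS) model [5]. Bürgisser and Cucker [8] developed its completeness theory. The closest result to ours is the real Toda theorem of Basu and Zell [4]. It applies to a compact version of the hierarchy, and its oracle computes the Betti numbers of a semialgebraic set. For inputs given in bits, computing Betti numbers is already $\mathsf{PSPACE}$-hard [8].

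For inputs given in bits, recent preprints place $\exists\forall\mathbb R$ [18] and each fixed level of the real hierarchy [17] in the counting hierarchy $\mathsf{CH}$. These algorithms use several nested layers of counting and do not apply to real inputs.

The Boolean counterpart of counting a projection is the class span-$\mathsf P$ [15]. By [22], it has the same power as $\#\mathsf P$ when used as an oracle.

**Our Contribution.** The number $k$ of quantifier blocks is fixed throughout, and the degrees of our polynomial bounds depend on it.

- Let $\Phi(a,x)$ be a formula with $k$ blocks. We construct in polynomial time an existential formula that defines, for every real parameter vector $a$, a finite set $Y_a\subseteq\mathbb R$. The number of $x$ satisfying $\Phi(a,x)$ is computed from $\Phi$ and $|Y_a|$ in polynomial time, without access to $a$. Moreover, $Y_a$ is an edge fiber of a recursive linear SCM (Theorem 10).
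- One query for the size of a finite edge fiber therefore decides any problem in the BSS polynomial hierarchy. The same holds for its discrete version on a Turing machine (Corollary 11). Thus, asking whether an edge has at most $K$ compatible values is in promise-$\forall\mathbb R$ for $K=1$, but is Turing-hard for every level when $K$ is given in binary.
- For rational covariance matrices, the count can be computed with a $\mathsf{CH}$ oracle (Corollary 16). Unlike the Betti number oracle, ours is not $\mathsf{PSPACE}$-hard unless $\mathsf{CH}=\mathsf{PSPACE}$.

The proof has two main steps. Section 3 restricts all real quantifiers to finite, existentially definable ranges, for all parameter values at once. Section 4 separates the points of these ranges by tests that have short binary codes. In Section 5 we apply Toda's argument to the codes of the tests in place of the points.

## 2 Preliminaries

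### 2.1 The Problems of Identification and Counting

Let $G=(V,D,B)$ be a mixed graph with acyclic directed part $D$ and bidirected edges $B$. Its parameters are a matrix $\Lambda$ supported on $D$ and a positive definite matrix $\Omega$ whose off-diagonal entries are supported on $B$. They induce the covariance matrix $(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

The *fiber* of $\Sigma$ is the set of parameters inducing it, and $\Sigma$ is *feasible* if its fiber is nonempty. The *edge fiber* $\mathcal F^e_G(\Sigma)$ is the projection of the fiber to the coefficient of $e\in D$.

Let $v_i$ be the $i$-th column of $I-\Lambda$. If $\Sigma$ is positive definite, then so is $(I-\Lambda)^T\Sigma(I-\Lambda)$. Hence the fiber corresponds to the matrices $\Lambda$ supported on $D$ that solve
$$v_i^T\Sigma v_j=0\qquad\text{for all } i\ne j \text{ with } i\leftrightarrow j\notin B. \tag{1}$$

**Definition (#EdgeFiber).** Given $G$, a feasible $\Sigma$ and an edge $e$, with the promise that $\mathcal F^e_G(\Sigma)$ is finite, compute $|\mathcal F^e_G(\Sigma)|$.

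All our queries satisfy the promise.

### 2.2 The Theory of the Reals

Formulas use $0,1,+,\cdot,<,\le,=$ and are interpreted over $\mathbb R$. Sentences with $k$ quantifier blocks define the classes $\Sigma_k\mathbb R$ and $\Pi_k\mathbb R$ [20], whose union is $\mathbb R\mathsf{PH}$. Allowing real coefficients in the input gives complete problems for the levels of the BSS hierarchy $\mathsf{PH}_{\mathbb R}$ [5, Section 21.4].

We call an object *short* if it is computed from the input formula in polynomial time. A short formula must also have a number of blocks bounded in terms of $k$. Integers are written in binary, so a short integer may be exponentially large.

A *short family* consists of the sets $S_p=\{x:\Phi(p,x)\}$ for a short formula $\Phi$. It is *existential* if $\Phi$ is existential. It is *finite* if $S_p$ is finite for **every** real $p$. All existential formulas and families below are short.

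With auxiliary variables, existential formulas can evaluate arithmetic circuits and polynomial-time predicates of bits. By repeated squaring, they can evaluate $x^M$, even if the bits of $M$ are variables. A conjunction or disjunction of polynomially many short formulas is short, since their quantifier blocks can be merged.

We use standard facts on semialgebraic sets [11]: the properties of dimension, the existence of semialgebraic choice functions, and the fact that a semialgebraic function is $C^1$ outside a closed set of lower dimension. We also need the following bounds.

**Lemma 1.** *For a short family $S_p\subseteq\mathbb R^m$ there is a short integer $T$ such that the following hold for every $p$.*

1. *If $S_p$ has empty interior, it lies in the zero set of a nonzero real polynomial of degree at most $T$. If, in addition, there are no parameters, each point of $S$ is a zero of a nonzero integer polynomial whose degree and coefficient bit lengths are at most $T$.*
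2. *If $S_p$ is finite, then $|S_p|\le T$.*
3. *If $S_p$ is the graph of a continuous function $g:(0,1]\to(0,\infty)$, then there is $\gamma>0$, depending on $p$, with $g(\delta)\ge\gamma\delta^T$ on $(0,1]$.*

*Proof.* By quantifier elimination ([19], [3, Theorem 14.16]), a formula of length $N$ with a bounded number of blocks is equivalent to a quantifier-free formula in $2^{N^{O(1)}}$ integer polynomials. Their degrees and coefficient bit lengths are $2^{N^{O(1)}}$.

Substitute $p$ and discard the polynomials that become identically zero. Where none of the others vanishes, membership in $S_p$ is locally constant. This gives (1). Applying (1) to each coordinate projection gives (2).

For (3), take $P\ne0$ of degree at most $T$ with $P(\delta,g(\delta))=0$. Since $g>0$, we may divide $P$ by a power of its second variable and assume $P(\delta,0)\not\equiv0$. For small $\delta$ with $g(\delta)\le1$,
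$$c\,\delta^T\le|P(\delta,0)|=|P(\delta,0)-P(\delta,g(\delta))|\le C\,g(\delta)$$
with constants $c,C>0$. Away from $0$, the claim follows by compactness. ∎

**Observation 2.** *If $P(y,v)\ne0$ has degree less than $M$, and the polynomial $u(y)$ has degree exactly $M$, then $P(y,u(y))$ has finitely many zeros.*

Indeed, distinct monomials $y^iv^j$ of $P$ yield distinct degrees $i+Mj$.

## 3 Quantifying over Finite Sets

The aim of this section is the following normal form.

**Theorem 3.** *For every short formula $\Phi(p)$ there are finite existential families $R_1,\dots,R_m$, with $m$ bounded in terms of $k$, quantifiers $Q_1,\dots,Q_m$, and an existential formula $\theta$ such that, for all real $p$,*
$$\Phi(p)\iff Q_1x_1\in R_1(p)\ \ Q_2x_2\in R_2(p,x_1)\ \cdots\ Q_mx_m\in R_m(p,x_1,\dots,x_{m-1}):\ \theta(p,x_1,\dots,x_m).$$

Here each $x_j$ is a tuple. We first turn $\Phi$ into a game on cubes, and then restrict the players to finitely many moves.

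A *min–max term* is an expression
$$g(p)=\operatorname*{opt}_{y_1\in[0,1]^{n_1}}\cdots\operatorname*{opt}_{y_q\in[0,1]^{n_q}}f(p,y_1,\dots,y_q),$$
where each $\operatorname{opt}$ is $\min$ or $\max$, the number $q$ is bounded in terms of $k$, and $f$ is a polynomial given by a short circuit with rational constants. The function $g$ is semialgebraic and locally Lipschitz. Since all optima are attained, both $g(p)\ge v$ and $g(p)\le v$ are short formulas. So Lemma 1 applies to the graph of $g$.

### 3.1 From Formulas to Games

The next proof uses a Łojasiewicz inequality to express a strict inequality by a closed condition. Schaefer and Štefankovič [20] use this inequality for a related purpose.

**Lemma 4.** *For a short formula $\Phi(p)$ there are a min–max term $g(p,c)$ and a short integer $T$ with the following property. For every integer $M>T$ and every $p$, the function $c^M-g(p,c)$ is positive for all sufficiently small $c>0$ if $\Phi(p)$ holds, and negative for all sufficiently small $c>0$ otherwise.*

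*Proof.* After adding an existential block, the matrix of $\Phi$ is one equation of degree at most four [20, Lemma 1.6]. Replace each quantified variable by $(2u-1)/(u(1-u))$, which maps $u\in(0,1)$ bijectively onto $\mathbb R$. Clearing denominators gives an equation $F(p,u)=0$, where $F$ has a short circuit.

Say that a min–max term $g(p,u,c)$ *represents* $S\subseteq\mathbb R^n\times(0,1)^d$ if it is nonnegative for $(u,c)\in[0,1]^{d+1}$ and, for $u\in(0,1)^d$,
$$(p,u)\in S\iff g(p,u,c)=0\text{ for some }c\in(0,1].$$
The matrix is represented by $F^2$. It suffices to handle projection and complement.

Suppose $g(p,u,y,c)$ represents $S$. The projection that forgets $y$ is represented by
$$\min_{y,c'}\ g\bigl(p,\ u,\ \tfrac c2\mathbf 1+(1-c)y,\ c+(1-c)c'\bigr),$$
where $(y,c')$ ranges over a closed unit cube. Indeed, the last two arguments range over a power of $[c/2,1-c/2]$ and over $[c,1]$, and these intervals exhaust $(0,1)$ and $(0,1]$.

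Next, suppose $g(p,u,c)$ represents $S$, and take $T'\ge1$ from Lemma 1(3). Then $(p,u)\notin S$ if and only if there is $c\in(0,1]$ with $g(p,u,\delta)\ge c\delta^{T'}$ for all $\delta\in[0,1]$. So the complement is represented by
$$\max_{\delta,s\in[0,1]}s\bigl(c\delta^{T'}-g(p,u,\delta)\bigr). \tag{2}$$
Since $s\ge0$, this is a min–max term, in which the minima and maxima of $g$ are exchanged.

A bounded number of these steps yields a term $g(p,c)$ representing $\Phi$. Expression (2) is nondecreasing in $c$, so after complementing twice more we may assume that $g$ is nondecreasing. If $\Phi(p)$ holds, then $g(p,c)=0$ for all small $c>0$. Otherwise, Lemma 1(3) gives $g(p,c)\ge\gamma c^T$. ∎

### 3.2 Finitely Many Candidate Values

The following lemma is a form of the nonsmooth Sard theorem [6] that controls formula size. Condition (b) in its proof is modelled on the conservative fields of Bolte and Pauwels [7].

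**Lemma 5.** *For every min–max term $g(p)$ there is a finite existential family $\mathrm{Val}_g(p)\subseteq\mathbb R$ with $g(p)\in\mathrm{Val}_g(p)$ for all $p$.*

*Proof.* Write $\partial g$ for the Clarke subdifferential of a locally Lipschitz function. We use three facts from [9, Sections 2.1–2.5].

- The map $\partial g$ has nonempty values, is locally bounded, and has a closed graph.
- The set $\partial g(p)$ is the convex hull of the limits of gradients at points that tend to $p$ and avoid any prescribed null set.
- If $h$ is $C^1$ near $z$ and $g-h$ has a local maximum at $z$ on a closed convex set, then $\nabla h(z)+\zeta\in\partial g(z)$ for some $\zeta$ in the normal cone of that set at $z$.

Call a semialgebraic set $L\subseteq\mathbb R^d\times\mathbb R\times\mathbb R^d$ a *jet set* for $g:\mathbb R^d\to\mathbb R$ if:

(a) $(p,g(p),\xi)\in L$ for all $p$ and all $\xi\in\partial g(p)$;

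(b) every semialgebraic map $s\mapsto(p(s),v(s),\xi(s))$ from an open interval to $L$ satisfies $v'=\xi\cdot p'$ at all but finitely many points.

We construct an existential jet set by induction on the number of blocks. For a polynomial $f$, take $\{(p,f(p),\nabla f(p))\}$.

Let $L$ be a jet set for $g(p,y)$, where $p\in\mathbb R^d$, and let $h(p)=\max_{y\in[0,1]^m}g(p,y)$. Minima are treated by changing signs. Define
$$L_1=\bigl\{(p,v,\xi):\ \exists y\in[0,1]^m\ \exists\zeta:\ ((p,y),v,(\xi,\zeta))\in L,\ \ \zeta_iy_i(1-y_i)=0\text{ for all }i\bigr\},$$
$$L_2=\Bigl\{\Bigl(p,v,\sum_{j=0}^d\tau_j\xi_j\Bigr):\ (p,v,\xi_j)\in L_1,\ \tau_j\ge0,\ \sum_j\tau_j=1\Bigr\}.$$
We claim that $L_2$ is a jet set for $h$.

*Property (a).* Suppose first that $h$ is $C^1$ near $p$, and let $y$ be a maximizer. The function $g-h$ is maximal at $(p,y)$ on $\mathbb R^d\times[0,1]^m$. Hence $(\nabla h(p),\zeta)\in\partial g(p,y)$ for some $\zeta$ normal to the cube at $y$. Such a vector satisfies $\zeta_iy_i(1-y_i)=0$.

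Now let $p$ be arbitrary, and let $\xi$ be a limit of gradients of $h$ at such points tending to $p$. Along a subsequence, the corresponding vectors $y$ and $\zeta$ converge. In the limit, $g(p,y)=h(p)$, $(\xi,\zeta)\in\partial g(p,y)$, and $\zeta_iy_i(1-y_i)=0$. Therefore $(p,h(p),\xi)\in L_1$. By Carathéodory's theorem, each element of $\partial h(p)$ is a convex combination of $d+1$ such limits.

*Property (b).* Given a semialgebraic curve in $L_1$, choose witnesses $y(s),\zeta(s)$ semialgebraically. Outside a finite set, all these functions are $C^1$ and $v'=\xi\cdot p'+\zeta\cdot y'$. Where $\zeta_i\ne0$, the function $y_i$ is locally equal to $0$ or to $1$. Thus $\zeta\cdot y'=0$, and $L_1$ satisfies (b).

For a curve in $L_2$, choose $\xi_j(s)$ and $\tau_j(s)$ semialgebraically. Then $v'=\xi_j\cdot p'$ for each $j$ outside a finite set. Taking the convex combination gives (b).

Each block increases the formula size by a polynomial factor, so the final jet set $L$ is short. Put
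$$\mathrm{Val}_g(p)=\{v:\exists\xi\ (p,v,\xi)\in L\}.$$
This set contains $g(p)$ by (a). If it were infinite, it would contain an interval. There would then be a semialgebraic curve in $L$ with constant $p$ and $v(s)=s$, contradicting (b). ∎

### 3.3 Finitely Many Candidate Moves

An optimal value may be attained on a continuum. We obtain finitely many nearly optimal moves by cutting with curves of high degree.

**Lemma 6.** *For every min–max term $g(p,y)$, with $y\in\mathbb R^m$, there is a finite existential family $\mathrm{Mov}(p,\eta)\subseteq[0,1]^m$ that contains, whenever $\eta>0$, a point $y$ with*
$$g(p,y)\ge\max_{y'\in[0,1]^m}g(p,y')-\eta.$$
*The analogous statement holds for minima.*

*Proof.* For $0\le i\le m$, let $g_i(p,y_1,\dots,y_i)$ be the maximum of $g$ over the remaining coordinates. Let $\mathrm{Val}_i$ be its family from Lemma 5. For fixed $(p,y_{<i})$, the plane set
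$$\{(y_i,v):v\in\mathrm{Val}_i(p,y_{<i},y_i)\}$$
has empty interior. By Lemma 1, there is a short $M$ such that each of these sets lies in the zero set of a nonzero polynomial of degree less than $M$.

Put $\epsilon=\eta/(2m)$. Declare $y\in\mathrm{Mov}(p,\eta)$ if $\eta>0$, $y\in[0,1]^m$, and for each $i$ either $y_i=0$ or
$$\exists v\in\mathrm{Val}_{i-1}(p,y_{<i}):\quad v-\epsilon-\epsilon y_i^M\in\mathrm{Val}_i(p,y_{<i},y_i). \tag{3}$$
Given $y_{<i}$, there are finitely many choices of $v$. Each leaves finitely many choices of $y_i$ by Observation 2. Hence the family is finite.

We choose a good point one coordinate at a time. Given $y_{<i}$, let $v=g_{i-1}(p,y_{<i})$. If $g_i(p,y_{<i},0)\ge v-\epsilon$, take $y_i=0$. Otherwise, the continuous function
$$t\longmapsto g_i(p,y_{<i},t)-v+\epsilon+\epsilon t^M$$
is negative at $0$ and positive at a maximizer of $g_i(p,y_{<i},\cdot)$. Take $y_i\in[0,1]$ to be a zero. Then (3) holds. In both cases $g_i\ge g_{i-1}-2\epsilon$, so the total loss is at most $\eta$. ∎

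*Proof of Theorem 3.* Take $g$ and $T$ from Lemma 4. Choose a short $M>T$ that also exceeds the bound of Lemma 1(1) for the plane sets $\{(c,v):v\in\mathrm{Val}_g(p,c)\}$. Put $\psi(p,c)=c^M-g(p,c)$ and
$$C(p)=\{1/2\}\cup\{c/2:\ 0<c\le1,\ c^M\in\mathrm{Val}_g(p,c)\}.$$
This family is finite by Observation 2. If $c\in(0,1]$ is a zero of $\psi(p,\cdot)$, then $c/2\in C(p)$. So $\psi(p,\cdot)$ has no zero in $(0,\min C(p)]$, and Lemma 4 gives
$$\Phi(p)\iff\psi(p,\min C(p))>0.$$

Write $\psi$ as a min–max term with polynomial $f$ and blocks $y_1,\dots,y_q$, where $q\ge1$. Apply Lemma 6 to the term following the $j$-th optimization, with parameters $(p,c,y_{<j})$, to obtain $\mathrm{Mov}_j(p,c,y_{<j},\eta)$.

For $\eta>0$, let $\psi^\eta$ be the value obtained by restricting each $y_j$ to this nonempty set. Backward induction gives $|\psi^\eta-\psi|\le q\eta$. Define
$$H(p,c)=\{v/(3q):v\in\mathrm{Val}_\psi(p,c),\ v>0\}.$$
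Then $\psi>0$ if and only if $\psi^\eta>q\eta$ for some $\eta\in H(p,c)$. For the forward direction, take $\eta=\psi/(3q)$. Therefore $\Phi(p)$ is equivalent to
$$\exists c\in C(p)\ \ \forall c'\in C(p)\ \ \exists\eta\in H(p,c)\ \ Q_1y_1\in\mathrm{Mov}_1\cdots Q_qy_q\in\mathrm{Mov}_q:\quad c\le c'\ \wedge\ f>q\eta,$$
where maxima become existential quantifiers and minima become universal ones. ∎

## 4 Telling Points Apart

Let $Z_a\subseteq\mathbb R$, for $a\in\mathbb R^n$, be a finite short family. By Lemma 1, $|Z_a|\le2^L$ for a polynomially bounded $L$. Put
$$\Delta_a=\{y-x:x,y\in Z_a,\ x<y\}.$$

The numbers in $\Delta_a$ can be arbitrarily small or large. We show that they nevertheless have at most $n$ independent orders of magnitude. This is a quantitative version of the idea behind Abhyankar's inequality [2].

For a tuple $\beta$ of positive reals and an integer vector $e$, write $\beta^e=\prod_i\beta_i^{e_i}$. Call $\beta$ *$E$-independent* if no nonzero integer vector $e$ with entries in $[-E,E]$ satisfies $2^{-E}\le\beta^e\le2^E$. The empty tuple is independent.

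**Lemma 7.** *There is a short integer $E$ such that, for every $a$, no tuple in $\Delta_a^{n+1}$ is $E$-independent.*

*Proof.* The set $\{(a,\delta):\delta\in\Delta_a^{n+1}\}$ has finite fibers over $\mathbb R^n$, so it has dimension at most $n$. Its projection to $\mathbb R^{n+1}$ has empty interior and is defined by a short formula without parameters.

By Lemma 1, each such $\delta$ is a zero of a nonzero integer polynomial $P$ whose degree and coefficient bit lengths are at most $T$. Since $\delta$ is positive, $P$ has at least two monomials. Order the monomials of $P$ by decreasing value at $\delta$, and let $\alpha,\alpha'$ be the first two exponent vectors. From $P(\delta)=0$ we get
$$1\le\delta^{\alpha-\alpha'}\le(T+1)^{n+1}2^T.$$
Take $E=(n+2)T$. ∎

Fix this $E$. A *basis* for $a$ is an independent tuple of maximum length with entries in $\Delta_a$. Its length is at most $n$.

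Let $\beta$ be a positive tuple. A *feature* is specified by an integer vector $e$ with entries in $[-E,E]$ and by integers $e_0\in[1,E]$, $j\in[-E,E]$ and $i\in[0,2^{L+1}]$. It holds at $x\in\mathbb R$ if
$$\exists\rho>0\ \ \exists z\in Z_a:\qquad\beta^e\rho^{e_0}=2^j\quad\wedge\quad i\rho\le z-x<(i+1)\rho. \tag{4}$$
The code $(e,e_0,j,i)$ has polynomially many bits. Formula (4) is short in the variables $a,\beta,x$ and these bits. It is existential if $Z$ is. Invalid codes denote the feature that is always false.

**Lemma 8.** *If $\beta$ is a basis for $a$, then any two distinct points of $Z_a$ differ in some feature.*

*Proof.* Let $x<y$ be the points and put $\delta=y-x$. The tuple $(\beta,\delta)$ is dependent, so $2^{-E}\le\beta^e\delta^{e_0}\le2^E$ for some nonzero $(e,e_0)$ with entries in $[-E,E]$. Independence of $\beta$ forces $e_0\ne0$, and we may assume $e_0>0$.

Put $j=\lfloor\log_2(\beta^e\delta^{e_0})\rfloor$. The number $\rho$ in (4) then satisfies $\rho\le\delta<2\rho$.

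For $u\in\{x,y\}$, let $A_u$ be the set of integers $i\ge0$ such that $Z_a$ meets $u+[i\rho,(i+1)\rho)$. We have $0\in A_y$. If $i\in A_y$, then $i+1$ or $i+2$ belongs to $A_x$.

If $A_x$ and $A_y$ agreed on $[0,2^{L+1}]$, we could repeat this step to find $2^L+1$ distinct elements of $A_y$. This contradicts $|A_y|\le|Z_a|\le2^L$. ∎

A feature of a tuple is a feature of one specified coordinate. A *cell of order $t$* is a conjunction of at most $t$ features or negated features. For polynomially bounded $t$, cells have codes of polynomial length. The usual halving argument gives the following.

**Lemma 9.** *Let $\beta$ be a basis for $a$. For every nonempty $P\subseteq Z_a^d$ with $|P|\le2^t$, some cell of order $t$ contains exactly one point of $P$.*

*Proof.* While at least two points remain, split them by a feature from Lemma 8 and keep the smaller part. ∎

## 5 Hardness of Counting Edge Fibers

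We now prove the main result.

**Theorem 10.** *For each fixed $k$ there are two polynomial-time Turing algorithms as follows. The first receives a formula $\Phi(a,x)$ with $k$ quantifier blocks, where $a\in\mathbb R^n$, $x\in\mathbb R^d$ and $n,d\ge0$. It outputs an acyclic mixed graph $G$, an edge $e$, and a matrix $\Sigma(a)$ of integer polynomials of degree at most two. For every $a\in\mathbb R^n$:*

1. *$\Sigma(a)$ is feasible and $\mathcal F^e_G(\Sigma(a))$ is finite.*
2. *Given only $\Phi$ and $|\mathcal F^e_G(\Sigma(a))|$, the second algorithm outputs $|\{x:\Phi(a,x)\}|\in\mathbb N\cup\{\infty\}$.*

For $d=0$, the output is the truth value of $\Phi(a)$. Conversely, by (1), #EdgeFiber is itself the problem of counting the solutions of an existential formula. It is therefore complete, under reductions with one query, for counting solutions of formulas with a bounded number of blocks.

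**Corollary 11.** *We have*
$$\mathsf{PH}_{\mathbb R}\subseteq\mathsf P_{\mathbb R}^{\#\mathrm{EdgeFiber}[1]}\qquad\text{and}\qquad\mathbb R\mathsf{PH}\subseteq\mathsf P^{\#\mathrm{EdgeFiber}[1]},$$
*where the second inclusion uses only integer covariance matrices. Deciding whether a finite edge fiber has at most $K$ points, with $K$ in binary, is $\mathbb R\mathsf{PH}$-hard under polynomial-time Turing reductions.*

*Proof.* Apply Theorem 10 with $d=0$ to the complete problem of each level. In the BSS model, $a$ lists the real coefficients. In the Turing model, $n=0$. The last claim follows by binary search, using Lemma 1(2). ∎

To prove the theorem, we first count bit strings, then pass to real points, and finally build the model.

### 5.1 Counting Bit Strings

We adapt the gap functions of [12]. A *counting term* is a finite existential family $X_p\subseteq\{-1,1\}\times\mathbb R^m$. Its value at $p$ is the sum of the first coordinates of its points. Witnesses of the existential formula are not counted. Counting terms can express the following.

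- **Indicators.** For an existential formula $\theta(p)$, the set $\{s:s=1\wedge\theta(p)\}$ has value $[\theta(p)]\in\{0,1\}$.
- **Sums and differences.** Take a tagged disjoint union of polynomially many families, changing signs where needed.
- **Products.** Take a Cartesian product of polynomially many families, and prefix the product of the signs.
- **Sums over a finite existential family.** To obtain $\sum_{x\in R(p)}g(p,x)$, include $x$ among the counted coordinates. This covers sums over $\{0,1\}^\ell$.

Each operation increases the size polynomially. We nest the operations only to a depth bounded in terms of $k$.

The next lemma is the usual randomized simulation of a Boolean quantifier; see [14, 21]. Error parameters $s$ are always polynomially bounded.

**Lemma 12.** *Given a counting term $g(p,\nu)$, with $\nu\in\{0,1\}^\ell$, and an integer $s$, there is a counting term $g^\vee(p,w)$ with the following property. For every $p$, with probability at least $1-2^{-s}$ over a uniform bit string $w$ of polynomial length,*
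$$g^\vee(p,w)\text{ is odd}\iff g(p,\nu)\text{ is odd for some }\nu.$$

*Proof.* We may assume $\ell\ge1$. Choose a uniformly random affine map $\mathbb F_2^\ell\to\mathbb F_2^j$ for each $j=2,\dots,\ell+1$. By the Valiant–Vazirani lemma [23], for any nonempty subset of $\mathbb F_2^\ell$, with probability at least $1/8$ one of these maps vanishes at exactly one point of the subset.

Let $w$ encode $6s$ independent repetitions, and put
$$g^\vee(p,w)=1-\prod_{h\text{ in }w}\Bigl(1-\sum_\nu[h(\nu)=0]\,g(p,\nu)\Bigr).$$
If every $g(p,\nu)$ is even, then so is $g^\vee$. Otherwise, some factor is even, except with probability at most $(7/8)^{6s}\le2^{-s}$. ∎

**Lemma 13.** *For every short formula $\Phi(a,b)$ there is a finite existential family $X_a$ such that $|\{b\in\{0,1\}^\ell:\Phi(a,b)\}|$ is computable from $\Phi$ and $|X_a|$ in polynomial time.*

*Proof.* Apply Theorem 3 with $p=(a,b)$, where $a\in\mathbb R^n$. Call $(b,x_1,\dots,x_j)$ a *play* if $b\in\{0,1\}^\ell$ and each $x_i$ lies in its range $R_i$. Let $Z_a$ consist of $0$ and all coordinates of all plays. This is a finite existential family. We use the features and cells that Section 4 associates with it. The indicator $\chi_\nu$ of the cell with code $\nu$ is a counting term, because a negated feature $F$ has indicator $1-[F]$.

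*Step 1: removing the quantifiers, given a basis.* Let $\theta_j$ be the subformula following the $j$-th quantifier in Theorem 3. Thus $\theta_m=\theta$, and $\theta_0$ is equivalent to $\Phi$. Fix a length $r\le n$ for $\beta$.

For every $s$, we construct a counting term $g_j(a,b,x_1,\dots,x_j,\beta,w)$ such that
$$\Pr_w\bigl[g_j\equiv[\theta_j]\pmod2\bigr]\ge1-2^{-s} \tag{5}$$
whenever $\beta$ is a basis for $a$ and $(b,x_1,\dots,x_j)$ is a play.

Start with $g_m=[\theta]$. Suppose that $Q_j=\exists$, and choose a polynomially bounded $t$ such that $|R_j|\le2^t$ always holds. Take $g_j$ with error at most $2^{-s-t-1}$. Except with probability $2^{-s-1}$, its parity is correct for all $x_j\in R_j$ at once. In that event, for each cell $\nu$ of order $t$, the term
$$h(\nu)=\sum_{x_j\in R_j}\chi_\nu(x_j)\,g_j$$
has the parity of the number of points of $R_j$ in the cell that satisfy $\theta_j$.

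If no point satisfies $\theta_j$, then every $h(\nu)$ is even. Otherwise, Lemma 9 shows that some $h(\nu)$ is odd. So we obtain $g_{j-1}$ by applying Lemma 12 to $h$, with fresh random bits and error $2^{-s-1}$. A universal quantifier is handled by replacing $g$ with $1-g$ before and after this step. This proves (5). Denote the resulting term $g_0$ by $g^{(r)}$.

*Step 2: summing over all bases.* We do not have to select a basis. Dependence of $\beta$ is a Boolean existential quantifier, over the exponent vector, in front of an existential formula. Lemma 12 therefore gives a counting term $u_r(\beta,w)$ whose parity indicates independence, with error at most $2^{-s}$, for **every** positive $r$-tuple $\beta$.

Choose a polynomially bounded $J$ such that $|\Delta_a|^r2^\ell\le2^J$ for all $a$ and all $r\le n$. Take $s=J+3$, pad all random strings to a common length $W$, and put $K=J+W+1$. The polynomial
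$$A(z)=1-(1-z^K)^K$$
is congruent modulo $2^K$ to $0$ at even integers and to $1$ at odd integers. For $r=0,\dots,n$, define the counting terms
$$U_r(a)=\sum_{\beta\in\Delta_a^r}\ \sum_wA(u_r),\qquad V_r(a)=\sum_{\beta\in\Delta_a^r}\ \sum_b\ \sum_wA\bigl(u_r\,g^{(r)}\bigr).$$
Each has fewer than $2^K$ summands. Its residue in $[0,2^K)$ is thus exactly the number of summands in which the argument of $A$ is odd.

The residue of $U_r(a)$, divided by $2^W$, is within $1/8$ of the number $i_r$ of independent tuples in $\Delta_a^r$. Rounding recovers $i_r$.

Let $r^*$ be the largest $r$ with $i_r>0$. It exists because $i_0=1$. By Lemma 7, every independent tuple in $\Delta_a^{r^*}$ is a basis, so (5) applies to it. For a dependent tuple, $u_{r^*}$ is even except with probability $2^{-s}$, whatever the value of $g^{(r^*)}$. Hence the residue of $V_{r^*}(a)$, divided by $2^W$, is within $1/4$ of
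$$i_{r^*}\cdot|\{b:\Phi(a,b)\}|.$$
Rounding and dividing by $i_{r^*}$ gives the desired count.

*Step 3: using a single set.* Each $U_r$ and $V_r$ is a difference of the sizes of two finite existential families. List all these families as $X^0,\dots,X^{4n+3}$, and choose a polynomially bounded $N$ such that their sizes are always below $2^N$. Let $X_a$ be the tagged disjoint union of the sets $X^i_a\times\{0,1\}^{iN}$. The digits of $|X_a|$ in base $2^N$ are the numbers $|X^i_a|$. ∎

### 5.2 Counting Real Points

We give each point of a finite set a binary description. The combinatorial step is the majority-certificates lemma of Aaronson and Drucker [1], whose short proof we recall. For roots of integer polynomials, different short labels are constructed in [18].

**Lemma 14.** *For every finite short family $S_a\subseteq\mathbb R^d$ there is a short formula $\Psi(a,\mu)$ that is satisfied by exactly $|S_a|$ bit strings $\mu$, for every $a$.*

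*Proof.* For $d=0$ there is nothing to prove. Otherwise, let $Z_a$ consist of $0$ and all coordinates of points of $S_a$. Use the features of $Z_a$ for the lexicographically least basis. This basis is defined by a short formula, using a disjunction over its possible lengths. Pad the feature codes to a common polynomial length $q$, and let $|S_a|\le2^t$ with $t\ge1$.

Fix $x\in S_a$ and a probability distribution on feature codes. Call a point of $S_a$ *far* if it disagrees with $x$ with probability greater than $1/10$. For any set of far points, some feature distinguishes $x$ from at least a tenth of them. Hence a cell of order $O(t)$ contains $x$ and no far point. By Lemma 9, adding at most $t$ conditions leaves exactly one point of $S_a$, and this point is not far.

By the minimax theorem, there is a distribution on points isolated by cells of order $O(t)$ that agrees with $x$ on each feature with probability at least $9/10$. Sample $m=O(q)$ points from it. By the Chernoff bound and a union bound over the $2^q$ codes, with positive probability a strict majority agrees with $x$ on every feature. All implied constants are absolute.

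Say that a list $\mu$ of $m$ cell codes of this order *describes* $x\in S_a$ if:

- the $i$-th cell contains exactly one point $x_i$ of $S_a$, for each $i$; and
- on every feature, more than half of the $x_i$ agree with $x$.

This is a short formula in $(a,\mu,x)$. We have shown that every point has a description. Two points with the same description agree on all features, so they are equal by Lemma 8. Let $\Psi(a,\mu)$ say that $\mu$ is the lexicographically least description of some point of $S_a$. ∎

### 5.3 Building the Model

The graph in the next lemma uses the gadgets of [10, Section 4]. As in that paper, we plant an extra point to ensure feasibility.

**Lemma 15.** *For every finite existential family $X_a\subseteq\mathbb R^m$, one can construct $G$, $e$ and $\Sigma(a)$ as in Theorem 10(1) such that $|X_a|$ is computable from $|\mathcal F_G^e(\Sigma(a))|$ in polynomial time.*

*Proof.* We first reduce to one coordinate. Let $|X_a|\le2^L$ and choose a polynomially bounded $K$ with $2^K>m2^{3L}$. For an integer $s$, put $\pi_s(x)=\sum_is^{i-1}x_i$. For each $a$, at most $m2^{2L}$ values of $s$ make $\pi_s$ noninjective on $X_a$. Define the finite existential family
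$$Y_a=\{0\}\cup\Bigl\{s+\frac{\tau}{2+2|\tau|}:\ s\in\{1,\dots,2^K\},\ \tau\in\pi_s(X_a)\Bigr\}.$$
Distinct pairs $(s,\tau)$ give distinct positive numbers. Therefore
$$(2^K-m2^{2L})|X_a|\le|Y_a|-1\le2^K|X_a|,$$
and so $|X_a|=\lceil(|Y_a|-1)/2^K\rceil$.

By [20, Lemma 1.6] and the introduction of variables for subterms, $Y_a$ is the projection to $x_1$ of the solution set of a short system in variables $x_1,\dots,x_N$. Each equation is either a product $x_f=x_gx_h$, or an affine equation with coefficients in $\{0,\pm1\}$ and constant term in $\{0,\pm1,\pm a_1,\dots,\pm a_n\}$.

Create a node $r$ with parents $1,\dots,N$, and identify $x_\ell$ with $\lambda_{\ell,r}$. For every further node $u$, put
$$A_u(x)=\sigma_{r,u}-\sum_{\ell=1}^N\sigma_{\ell,u}x_\ell.$$
These affine functions can be prescribed independently by choosing entries of $\Sigma$. All pairs of nodes receive a bidirected edge, except those specified below.

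For an affine equation, add a node $u$ without parents and omit $r\leftrightarrow u$. Equation (1) for this pair is $A_u(x)=0$, and we choose $A_u$ accordingly.

For a product $x_f=x_gx_h$, add four nodes with edges $i'\to i$ and $j'\to j$. Omit the three bidirected edges among $r,i,j$. Set
$$A_i=x_h,\quad A_{i'}=1,\quad A_j=x_f,\quad A_{j'}=x_g,\qquad\sigma_{i',j}=1,\quad\sigma_{i,j'}=-1,\quad\sigma_{i,j}=\sigma_{i',j'}=0.$$
The three equations (1) become
$$\lambda_{i',i}=x_h,\qquad\lambda_{j',j}=\lambda_{i',i},\qquad x_f=\lambda_{j',j}\,x_g.$$

Set the remaining off-diagonal entries to $0$ and every diagonal entry to $|V|(1+\sum_ia_i^2)$. The symmetric matrix $\Sigma(a)$ is strictly diagonally dominant, hence positive definite. By (1), the edge fiber of $1\to r$ is exactly $Y_a$. This set is finite and contains $0$, so $\Sigma(a)$ is feasible. ∎

*Proof of Theorem 10.* A subset of $\mathbb R^d$ is finite if and only if it is bounded and the distances between its distinct points have a positive lower bound. Thus finiteness of $\{x:\Phi(a,x)\}$ is a short formula in $a$. Let $S_a$ equal this set if it is finite, and let $S_a$ be empty otherwise.

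Take $\Psi$ from Lemma 14 and add two bits. Define $\Psi'(a,b_1,b_2,\mu)$ to hold if either

- $b_1=0$ and $\Psi(a,\mu)$ holds; or
- $b_1=b_2=1$, $\mu$ is the zero string, and $\{x:\Phi(a,x)\}$ is infinite.

The number of bit strings satisfying $\Psi'$ is $2|\{x:\Phi(a,x)\}|$ in the finite case and $1$ in the infinite case. Apply Lemma 13 to $\Psi'$, and then apply Lemma 15. ∎

## 6 Upper Bound for Rational Covariance Matrices

Since $\mathbb R\mathsf{PH}\subseteq\mathsf{PSPACE}$, the Turing version of Corollary 11 would be immediate for a $\mathsf{PSPACE}$-hard oracle. Our oracle is not of this kind unless $\mathsf{CH}=\mathsf{PSPACE}$.

**Corollary 16.** *For rational $\Sigma$, #EdgeFiber is computable in polynomial time with an oracle in $\mathsf{CH}$.*

*Proof.* By (1), the edge fiber has an existential definition without parameters. Lemma 14 expresses its size as the number of bit strings $\mu$ satisfying a formula $\Psi(\mu)$ with a fixed number of blocks. For each fixed number of blocks, the truth of such sentences is decidable in a fixed level of $\mathsf{CH}$ [17, Theorem 3]. Counting the strings $\mu$ costs one more level. ∎

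## 7 Conclusion

Testing whether a causal parameter has exactly one compatible value stays at the first level of the real hierarchy. Counting its finitely many compatible values captures both decision and counting at every fixed level, even for real inputs.

Our proof uses projections in an essential way, since it treats the indicator of an existential formula as a count. It does not establish $\mathsf{PH}_{\mathbb R}\subseteq\mathsf P_{\mathbb R}^{\#\mathsf P_{\mathbb R}}$ for Meer's class, which corresponds to counting whole fibers. By Theorem 10, that inclusion would follow from a positive answer to one question about identification: can the size of a finite edge fiber be computed in polynomial time from the sizes of whole fibers?
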